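# Sharp Limits on Variable Selection in Joint Transformation Models for Interval-Censored Competing Risks Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk factors for competing events can be selected by fitting a transformation model to every cause at once. We determine how many factors such an analysis can find among $d$ covariates measured on $n$ subjects. We assume logarithmic transformations, bounded coefficients and non-vanishing baseline incidences. The covariates are bounded, centred and time-invariant, they can occur in every combination, and none is nearly determined by the others.

When $d$ is large, no procedure that returns a short list makes more than $O(\sqrt{n/\log d})$ true discoveries, on average over the labelling of the covariates. The only exception is a model with two causes whose transformation parameters satisfy $r_1r_2\ge1$. There the order $n/\log d$ is possible for small baselines, but only through effects of opposite signs.

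For independent symmetric binary covariates and independent examinations, both orders are attained from interval-censored data with missing causes. In that setting, outside the exception, we find the exact constant when individual effects tend to zero and the baselines are known. We also find the exact order when the model may fail on a rare set of covariate values.

## 1 Introduction

Cohort studies that rely on scheduled tests learn only that a failure took place between two visits. The failure often has several possible causes, and the cause may go unrecorded. When many candidate risk factors are measured, one wants to know which of them act on which cause.

Fine and Gray (1999) modelled the cumulative incidence of a single cause. Penalized and high-dimensional versions of their model were studied by Fu et al. (2017) and Hou et al. (2019). Mao and Lin (2017) assumed a transformation model for every cause, and Mao et al. (2017) and Bakoyannis et al. (2017) did so under interval censoring.

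Building on the broken adaptive ridge (BAR) theory of Dai et al. (2018) and Zhao et al. (2020), Mahmoudi et al. (2025) proposed to select variables for all causes in this joint model. Their oracle theorem allows $p$ coefficients, $q$ of them nonzero, provided that $pq=o(\sqrt n)$ and the nonzero coefficients stay away from zero. In particular, $q=o(n^{1/4})$. Experience with linear regression (Wainwright, 2009) suggests that a better proof or penalty might reach $q$ of order $n/\log p$.

In a joint model, however, the cumulative incidences must add to at most one. Bakoyannis et al. (2017) imposed this constraint when fitting. Austin et al. (2021) showed, in data and in theory, that separate Fine–Gray models can violate it. Bonneville et al. (2024) described the resulting difficulty of generating data from several such models. To our knowledge, the effect of the constraint on variable selection has not been quantified. Under the conditions of Section 4, we make three contributions.

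1. We classify the logarithmic transformations for which the constraint bounds the sum of all absolute effects, uniformly in the dimension. It does so unless there are two causes and $r_1r_2\ge1$.
2. Outside that case, we bound the number of true discoveries of every procedure by order $\sqrt{n/\log d}$, apart from lucky guesses. The bound holds at every admissible coefficient matrix, averaged over relabellings. This includes matrices on the boundary of the model, where the Fisher information can be infinite.
3. For independent symmetric binary covariates, we show that the bound is sharp. With vanishing effects and known baselines, we obtain its exact constant, which for two causes is a perimeter.

Several tools are borrowed. The effective sparsity $\sqrt{n/\log d}$ of an $\ell_1$ ball is familiar from estimation theory (Raskutti et al., 2011), and positivity constraints are known to act as regularizers (Slawski and Hein, 2013). Relabelling one covariate is a standard route to lower bounds (Wainwright, 2009). Our treatment of the boundary rests on a discrete analogue of the inequality of Glaeser (1963). A blocking argument comes from Montgomery-Smith (1990).

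Section 2 describes the model, and Section 3 gives two selection rules. Section 4 states the results, Section 5 applies them to an existing simulation design, and Section 6 concludes. The proofs are in the Appendix.

## 2 Model and Selection Problem

Let $T$ be a failure time with cause $D\in\{1,\ldots,K\}$, where $K\ge2$ is fixed. Let $Z\in\mathbb R^d$ be a vector of time-invariant covariates. The coefficient matrix $\beta$ has columns $\beta_k\in\mathbb R^d$, rows $b_j\in\mathbb R^K$, and $p=Kd$ entries. Follow-up ends at time $v$.

For fixed $r_k\ge0$, let $G_k(y)=r_k^{-1}\log(1+r_ky)$, with $G_k(y)=y$ when $r_k=0$. Put $\Psi_k(y)=1-\exp\{-G_k(e^y)\}$. The joint model is

$$P(T\le t,D=k\mid Z=z)=\Psi_k\{\log\Lambda_k(t)+\beta_k^\top z\},\qquad t\le v,\quad k\le K. \tag{2.1}$$

Each $\Lambda_k$ is continuous and nondecreasing, with $\Lambda_k(0)=0$. The choice $r_k=0$ gives the Fine–Gray model, and $r_k=1$ gives proportional odds. Define

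$$\Phi(x)=1-\sum_{k=1}^K\Psi_k\{\log\Lambda_k(v)+x_k\},\qquad \mathcal R=\{x\in\mathbb R^K:\Phi(x)\ge0\}.$$

The probability of being event-free at $v$ is $S(z)=\Phi(\beta^\top z)$. We call $\beta$ **compatible** if $S\ge0$ on the support of $Z$. This says exactly that (2.1) defines a probability distribution.

The complete response $Y$ equals $(T,D)$ if $T\le v$, and equals $0$ otherwise. We observe $n$ independent copies of $(Z,O)$, where $O$ is generated from $(Y,Z)$ by any mechanism that does not involve $\beta$. In the scheme of Mahmoudi et al. (2025), $O$ contains examination times $U_1<\cdots<U_J\le v$, the interval in which a failure occurred, and its cause if recorded.

The active set is $A=\{j:b_j\ne0\}$, and $q=|A|$. The number of nonzero coefficients lies between $q$ and $Kq$. We call the model **exceptional** if $K=2$ and $r_1r_2\ge1$, and we set

$$A^\circ=\begin{cases}\{j\in A:\beta_{j1}\beta_{j2}\ge0\}&\text{in the exceptional case},\\ A&\text{otherwise},\end{cases}\qquad q_\circ=|A^\circ|.$$

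Thus $A^\circ$ always contains every covariate that acts on one cause but not on another.

A procedure is any, possibly randomized, selection $\widehat A\subset\{1,\ldots,d\}$ based on the data. To exclude procedures that name the right answer in advance, we relabel the covariates. For a permutation $\sigma$, let $\beta^\sigma$ have row $b_j$ in position $\sigma(j)$. We write $\overline P$ and $\overline E$ for probability and expectation under $\beta^\sigma$, averaged over uniform $\sigma$. The procedure may know everything except $\sigma$.

## 3 Variable Selection Based on Marginal Scores

Two versions of marginal screening (Fan and Lv, 2008) will show that our bounds are attained. Both are used under condition C4 below.

Let $N_{ik}$ indicate that subject $i$ has a recorded failure of cause $k$. The first rule needs no knowledge of the baselines or transformations. It computes $\widehat m_{jk}=n^{-1}\sum_iZ_{ij}N_{ik}$ and estimates the sign of $\beta_{jk}$ by

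$$\operatorname{sign}(\widehat m_{jk})\,1\big\{|\widehat m_{jk}|>3\sqrt{(\log p)/n}\big\}. \tag{3.1}$$

The second rule uses the baselines and the law of the observation scheme. Let $p_x$ be the density of $O$ given $\beta^\top Z=x$. Let $\dot\ell=\nabla_x\log p_x|_{x=0}$ and $I=\int\dot\ell\dot\ell^\top p_0$, and write $\|b\|_I=(b^\top Ib)^{1/2}$. For fixed $\varepsilon\in(0,1)$ and $\nu_n=\sqrt{n/(2\log d)}$, set

$$\widehat b_j=I^{-1}\frac1n\sum_{i=1}^nZ_{ij}\dot\ell(O_i),\qquad \widehat A=\big\{j:\|\widehat b_j\|_I>(1+\varepsilon/4)/\nu_n\big\}. \tag{3.2}$$

## 4 The Limits of Variable Selection in the Joint Model

We use the following conditions, in which $\kappa$, $a$ and $a_1$ are positive constants.

**C1.** The support of $Z$ is $\mathcal X^d$ for a compact set $\mathcal X\subset[-1,1]$. For each $j$, both $P(Z_j\ge\kappa\mid Z_{-j})$ and $P(Z_j\le-\kappa\mid Z_{-j})$ are at least $\kappa$, almost surely.

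**C2.** $\Lambda_k(v)\ge1/a$ for every $k$.

**C3.** $|\beta_{jk}|\le a_1$ for all $j,k$.

**C4.** The $Z_j$ are independent and uniform on $\{-1,1\}$. The examination times are independent of $(T,D,Z)$, with $EJ<\infty$ and $u\le U_J\le v$. Causes are recorded with probability $\pi>0$, independently of everything else. The examination law, $\pi$ and the baselines are fixed, with $\Lambda_k(u)>0$ and $\Phi(0)>0$.

Condition C1 allows dependent covariates, discrete or continuous. Conditions C2 and C3 are parts of conditions C3 and C7 of Mahmoudi et al. (2025), whose boundedness assumption on $Z$ we impose coordinatewise. Condition C4 implies C1 and C2. Under C4, averaging over $\sigma$ has no effect on a procedure that treats the covariates symmetrically, such as BAR.

Constants in Theorems 4.1 and 4.2 depend only on $K$, the $r_k$, $\kappa$, $a$ and $a_1$. Later constants may also depend on the objects fixed in C4.

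**Theorem 4.1. (Total Effect)**

(i) Under C1–C3, there is a constant $B$ such that every compatible $\beta$ satisfies $\sum_{j\in A^\circ}\|b_j\|_1\le B$.

(ii) Suppose that the model is exceptional and $\Lambda_1(v),\Lambda_2(v)\le1/e$. Then $\beta=(\beta_1,-\gamma\beta_1)$ is compatible for every $\beta_1$, every $\gamma\in[1/r_1,r_2]$ and every covariate distribution.

In particular, if the model is not exceptional and the nonzero coefficients have absolute value at least $a_0$, then there are at most $B/a_0$ of them. For these designs, the theorem of Mahmoudi et al. (2025) therefore covers only a bounded number of effects. Any extension to more effects must let them shrink, and the next theorem limits every such extension.

**Theorem 4.2. (Square-Root Limit)** Assume C1–C3 and $\log d\le n$. There is a constant $C$ such that the following hold for every compatible $\beta$, every observation mechanism and every procedure.

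(i) Suppose that $|\widehat A|\le s$, where $1\le s\le d-q$. Put $\rho=s/(d-q+1)$ and $L=\log(1/\rho)$. Then

$$\overline E\,|\widehat A\cap\sigma(A^\circ)|\le C\sqrt{\frac nL}+\frac{2q\sqrt\rho}{L}.$$

In particular, if $q,s\le n$ and $d\ge n^4$, the left side is at most a constant times $\sqrt{n/\log d}$.

(ii) If $q_\circ\ge1$ and $q<d$, then

$$\overline P\{\widehat A=\sigma(A)\}\le\frac{Cn/q_\circ^2+1}{\log(d-q+1)}.$$

The oracle property includes consistent selection. If $d\to\infty$ and $q\le d/2$, it can thus hold for all labellings only when $q_\circ=O(\sqrt{n/\log d})$, even with exact failure times.

**Theorem 4.3. (Attainable Orders)** Assume C4. There are constants $c,C>0$ with the following properties.

(i) Every sign pattern with $q\le c\sqrt{n/\log p}$ nonzero rows belongs to a compatible $\beta$ whose signs are all recovered by (3.1) with probability at least $1-2/p$.

(ii) Under the assumptions of Theorem 4.1(ii), for every $q\le\min(d,cn/\log p)$ there is a compatible $\beta$ with $q$ nonzero rows and the same recovery guarantee.

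(iii) For every compatible $\beta$ with $1\le q<d$ and every procedure, $\overline P\{\widehat A=\sigma(A)\}\le Cn/\{q\log(d/q)\}$.

For two causes, small baselines and large $d$, the number of selectable covariates therefore jumps from order $\sqrt{n/\log d}$ to order $n/\log d$ at $r_1r_2=1$. The lower order is a cost of modelling all causes. If (2.1) is assumed for one cause only, its coefficients are unconstrained, and the proof of Lemma A.6 recovers order $n/\log p$ effects on that cause.

To state the exact constant, define

$$\Gamma=\sup\Big\{\sum_i\|c_i\|_I:\ \sum_i[-c_i,c_i]\subset\mathcal R\Big\}.$$

The supremum is over finite families in $\mathbb R^K$, and $\sum_i[-c_i,c_i]=\{\sum_it_ic_i:|t_i|\le1\}$. For $K=2$, these sets are exactly the convex polygons symmetric about zero, including segments. Then $4\Gamma$ is the supremum of the perimeters, in the norm $\|\cdot\|_I$, of such polygons inside $\mathcal R$.

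**Theorem 4.4. (Exact Threshold)** Assume C4, that the model is not exceptional, and that $\log n\ll\log d\ll n$. Then $0<\Gamma<\infty$, and the following hold for each fixed $\varepsilon\in(0,1)$.

(i) If $1\le q\le(1-\varepsilon)\Gamma\nu_n$, there are compatible matrices with $q$ nonzero rows and $\max|\beta_{jk}|\to0$ for which (3.2) satisfies $P(\widehat A=A)\to1$. If also $\log d=o(n^{1/3})$, then for all deterministic $u_j\in\mathbb R^K$ with $\sum_{j\in A}\|u_j\|_2^2=1$,

$$\sqrt n\sum_{j\in A}u_j^\top I^{1/2}(\widehat b_j-b_j)\xrightarrow{d}N(0,1).$$

(ii) If $(1+\varepsilon)\Gamma\nu_n\le q\le d/2$, then for all compatible matrices with $q$ nonzero rows and $\max|\beta_{jk}|\to0$, and all procedures,

$$\limsup_{n\to\infty}\overline P\{\widehat A=\sigma(A)\}\le(1+\varepsilon)^{-2}.$$

Compatibility involves covariate patterns that may be very rare, so we finally allow the model to fail on them. Fix $s_0\in(0,\Phi(0))$. Call $\beta$ **$\eta$-compatible** if $P\{S(Z)<s_0\}\le\eta$. The response now follows (2.1) when $S(Z)\ge s_0$ and has an arbitrary law otherwise.

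**Theorem 4.5. (Approximate Models)** Assume C4 and that the model is not exceptional. Let $n^4\le d\le e^n$ and $0<\eta\le n^{-3}$, with $n\ge2$, and put

$$q^*=\sqrt{\frac n{\log d}}+\frac{n}{\log d\,\log(1/\eta)}.$$

There are constants $c,C>0$, which may depend on $s_0$, with the following properties.

(i) If $\beta$ is $\eta$-compatible, $q\le n$ and $|\widehat A|\le n$, then $\overline E|\widehat A\cap\sigma(A)|\le Cq^*$.

(ii) Every sign pattern with $q\le cq^*$ nonzero rows belongs to an $\eta$-compatible $\beta$ whose signs are all recovered by (3.1) with probability at least $1-2/p$.

## 5 Numerical Illustration

The simulations of Mahmoudi et al. (2025) use two causes with baselines increasing to $0.2$. Take $\Lambda_1(v)=\Lambda_2(v)=0.2$ and $r_1=r_2=0$. With $y=0.2e^t$,

$$\Phi(t,-t)=e^{-y}-(1-e^{-0.04/y}).$$

At $t=3.2$ this is about $0.00740-0.00812<0$. It stays negative for larger $t$, because its product with $y$ decreases for $y>1$. By symmetry and monotonicity, $\mathcal R\cap(-\mathcal R)\subset(-3.2,3.2)^2$. With covariate support $\{-1,1\}^d$, compatibility therefore requires $\|\beta_k\|_1<3.2$. Each cause can carry at most five effects of the sizes $0.6$ to $0.8$ used in that study.

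Their covariates are in fact normal, so the values of $\beta^\top z$ form a linear space. By Lemma A.1, no nonzero $\beta$ is compatible for $(r_1,r_2)=(0,0)$ or $(0.5,0.5)$. For $(0,0)$ and correlation $0.8$, their $\beta_1^\top Z$ has variance $3.995$, and $\beta_2=-\beta_1$. The two cause probabilities then add to more than one for about 11% of subjects, although the excess is below $0.01$. Their third setting, $(1,1)$, is compatible by Theorem 4.1(ii).

## 6 Discussion and Concluding Remarks

Under C1–C3, a non-exceptional joint model can carry only a bounded total effect. Spreading this total over more than order $\sqrt{n/\log d}$ covariates makes most of them undetectable. The restriction $q=o(n^{1/4})$ of Mahmoudi et al. (2025) can therefore be relaxed at most to that order, whatever the penalty or algorithm. Theorem 4.5 shows how the limit weakens when rare failures of the model are tolerated. For polynomially small $\eta$, only a factor $\log n$ is lost relative to $n/\log d$.

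We have not shown that BAR itself attains these limits, or that the constant $\Gamma$ can be attained with unknown baselines. Time-varying covariates and designs without product support are also outside our results.

## Appendix: Proofs of Theorems 4.1–4.5

The constant $C$ may change from line to line, and $0/0=0$.

We first record properties of $\Psi_k$. With $\tau(y)=e^y/(1+r_ke^y)$,

$$(\log\Psi_k')'=1-(1+r_k)\tau,\qquad \tau'=\tau(1-r_k\tau).$$

So every derivative of $\Psi_k$ is $\Psi_k'$ times a polynomial in $\tau$. If $r_k>0$, then $\tau$ is bounded. If $r_k=0$, then $\Psi_k'=\tau e^{-\tau}$. In both cases each derivative is bounded and integrable, and it is dominated by a multiple of $\Psi_k'$ on every half-line $(-\infty,y_0]$. Hence there is $M$, not depending on the baselines, such that

$$|D\Phi(x)[h]|\le M\|h\|_1,\qquad |D^2\Phi(x)[h,h']|\le M\|h\|_1\|h'\|_1.$$

For $|h|\le1/2$ we also have

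$$\int_{\mathbb R}\frac{\{\Psi_k'(y+h)-\Psi_k'(y)\}^2}{\Psi_k'(y)}\,dy\le Ch^2.$$

For $r_k>0$ this holds because $\log\Psi_k'$ is Lipschitz. For $r_k=0$ the integral equals $(e^h-1)^2/(2e^h-1)$.

For $x\in\mathcal R$, let $P_x$ be the law of $Y$ given $\beta^\top Z=x$. It has mass $\Phi(x)$ at $0$. On cause $k$ it has density $\Psi_k'\{\log\Lambda_k(t)+x_k\}$ with respect to $d\log\Lambda_k(t)$. Bounding the Kullback–Leibler divergence by the chi-square divergence gives, for $x,x'\in\mathcal R$ with $\|x-x'\|_\infty\le1/2$,

$$\mathrm{KL}(P_x,P_{x'})\le C\|x-x'\|_2^2+\frac{\{\Phi(x)-\Phi(x')\}^2}{\Phi(x')}. \tag{A.1}$$

We need six lemmas.

**Lemma A.1.** For $c\in\mathbb R$, let $\mathcal R_c=\{x:\sum_k\Psi_k(x_k-c)\le1\}$.

(i) $\mathcal R_c\cap[0,\infty)^K$ is bounded.

(ii) If the model is not exceptional, then $\mathcal R_c\cap(-\mathcal R_c)$ is bounded. So is $\mathcal R\cap(-\mathcal R)$ under C2.

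*Proof.* For (i), any $l\ne k$ gives $\Psi_k(x_k-c)\le1-\Psi_l(-c)<1$.

For (ii), suppose that the symmetric set is unbounded. After renaming the causes, it contains a sequence with $x_1\to\infty$. Then $\Psi_1(x_1-c)\to1$, so $x_k\to-\infty$ for all $k\ge2$. If $K\ge3$, two terms of the constraint at $-x$ tend to one, which is impossible.

Let $K=2$, and put $y=-x_2\to\infty$. The constraints at $x$ and $-x$ give

$$-\log\Psi_2(-y-c)\ge G_1(e^{x_1-c}),\qquad -\log\Psi_1(-x_1-c)\ge G_2(e^{y-c}).$$

As $t\to\infty$, we have $-t^{-1}\log\Psi_k(-t)\to1$ and $t^{-1}G_k(e^t)\to1/r_k\in(0,\infty]$. Thus $\liminf y/x_1\ge1/r_1$ and $\liminf x_1/y\ge1/r_2$. This forces $r_1r_2\ge1$, a contradiction. Finally, C2 gives $\mathcal R\subset\mathcal R_{\log a}$. ∎

**Lemma A.2.** Assume C1, let $\beta$ be compatible, and put $\alpha=\max|\beta_{jk}|$. Then $\Phi(\beta^\top z-2K\alpha\mathbf 1)\ge0$ for every $z\in[\min\mathcal X,\max\mathcal X]^d$.

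*Proof.* We use the standard rounding argument of linear programming. The points $z'$ of the box with $\beta^\top z'=\beta^\top z$ form a nonempty polytope. A vertex of it has at most $K$ coordinates that are not endpoints. Moving these to endpoints gives $z''\in\mathcal X^d$ with $\|\beta^\top(z''-z)\|_\infty\le2K\alpha$. Now $S(z'')\ge0$, and $\Phi$ decreases in each coordinate. ∎

The denominator in (A.1) may be arbitrarily small, and the next two lemmas control it. Write $z^{j\to t}$ for $z$ with coordinate $j$ replaced by $t$, and put

$$\delta_j(z)=S(z)-\min_{t\in\mathcal X}S(z^{j\to t}).$$

**Lemma A.3.** Assume C1, and let $\beta$ be compatible. Let $B\ge1$, and let $\mathcal J$ be a set of at most $m$ rows, each with $\|b_j\|_1\le B/m$. Then for every $z\in\mathcal X^d$,

$$\sum_{j\in\mathcal J}\delta_j(z)^2\le\frac{8MB^2}{m}\,S(z).$$

*Proof.* Let $t_j$ attain the minimum, and put $x=\beta^\top z$ and $h_j=(t_j-z_j)b_j$. Then $\|h_j\|_1\le2B/m$, and $\delta_j=\Phi(x)-\Phi(x+h_j)$ lies in $[0,2MB/m]$.

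For any $F\subset\mathcal J$, replacing $z_j$ by $t_j$ for all $j\in F$ keeps us in $\mathcal X^d$. Making these replacements one at a time and using the bound on $D^2\Phi$, we obtain

$$0\le\Phi\Big(x+\sum_{j\in F}h_j\Big)\le S(z)-\sum_{j\in F}\delta_j+\frac{4MB^2}{m^2}\binom{|F|}{2}.$$

Include each $j$ in $F$ independently, with probability $\theta_j=m\delta_j/(4MB^2)\le1$. Put $\Sigma=\sum_j\delta_j^2$. We have $E\binom{|F|}2\le\frac12(\sum_j\theta_j)^2$ and $(\sum_j\delta_j)^2\le m\Sigma$. Taking expectations therefore gives

$$0\le S(z)-\frac{m\Sigma}{4MB^2}+\frac{m\Sigma}{8MB^2}.$$

This is the assertion. ∎

**Lemma A.4.** In the setting of Lemma A.3, let $m\ge4B$. There are laws $Q_j(\cdot\mid w)$ for $Y$, depending only on $(w_l)_{l\in A\setminus\{j\}}$, with the following property. If $W$ satisfies C1 and each event $E_j$ is determined by $W_{-j}$, then

$$\sum_{j\in\mathcal J}E\big[1_{E_j}\mathrm{KL}\{P_{\beta^\top W},Q_j(\cdot\mid W)\}\big]\le\frac Cm\,P\Big(\bigcup_{j\in\mathcal J}E_j\Big).$$

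Here $C$ depends only on $B$, $\kappa$, $K$ and the $r_k$.

*Proof.* Fix $w_{-j}$. Let $\overline S_j$ and $\omega_j$ be the maximum and the oscillation of $t\mapsto S(w^{j\to t})$ on $\mathcal X$, so that $\omega_j\le\overline S_j$. Let $t^*$ be the largest maximizer, and let $Q_j(\cdot\mid w)$ be the law of $Y$ at $w^{j\to t^*}$. By (A.1),

$$\mathrm{KL}\{P_{\beta^\top w},Q_j(\cdot\mid w)\}\le C/m^2+\omega_j^2/\overline S_j.$$

On $[-1,1]$, the function $t\mapsto S(w^{j\to t})$ is within $e_m=MB^2/m^2$ of an affine function. Let $g$ be the slope of that function, so that $\omega_j\le2|g|+2e_m$.

By C1, with conditional probability at least $\kappa$, we have $gW_j\ge\kappa|g|$. Also, $\mathcal X$ contains a point $t$ with $gt\le-\kappa|g|$. On that event, therefore,

$$\delta_j(W)\ge2\kappa|g|-2e_m\ge\kappa\omega_j-4e_m.$$

If $\omega_j\ge8e_m/\kappa$, then $S(W)\le\overline S_j$ yields

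$$E\{\delta_j(W)^2/S(W)\mid W_{-j}\}\ge\kappa^3\omega_j^2/(4\overline S_j).$$

Otherwise $\omega_j^2/\overline S_j\le\omega_j\le8e_m/\kappa$. In both cases the divergence is at most

$$C/m^2+CE\{\delta_j(W)^2/S(W)\mid W_{-j}\}.$$

Multiply by $1_{E_j}$ and take expectations, which removes the conditioning. Then enlarge each $E_j$ to the union, sum over $j$, and apply Lemma A.3. ∎

Write $Z^\sigma=(Z_{\sigma(1)},\ldots,Z_{\sigma(d)})$. This vector satisfies C1 whenever $Z$ does, and $(\beta^\sigma)^\top Z=\beta^\top Z^\sigma$. In the next lemma the response may be either $Y$ or $O$.

**Lemma A.5.** Fix $j\in A$, and let $q<d$. Let $P^\sigma(\cdot\mid Z)$ be the conditional law of the response under labelling $\sigma$. Let $Q_j(\cdot\mid w)$ depend only on $(w_l)_{l\in A\setminus\{j\}}$. Let $H_j$ be the average over $\sigma$ of $E\,\mathrm{KL}\{P^\sigma(\cdot\mid Z),Q_j(\cdot\mid Z^\sigma)\}$. Then

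$$\overline P\{\widehat A=\sigma(A)\}\le\frac{nH_j+1}{\log(d-q+1)}. \tag{A.2}$$

If $|\widehat A|\le s$, with $\rho$ and $L$ as in Theorem 4.2, then also

$$\overline P\{\sigma(j)\in\widehat A\}\le\frac2L\,(nH_j+\sqrt\rho). \tag{A.3}$$

*Proof.* Let $\overline Q$ be the joint law of $\sigma$ and the sample when responses are drawn from $Q_j(\cdot\mid Z^\sigma)$. Then $\mathrm{KL}(\overline P,\overline Q)\le nH_j$. For any event $F$ and any $\lambda>0$, the variational inequality for relative entropy gives

$$\lambda\overline P(F)\le nH_j+\log\{1+(e^\lambda-1)\overline Q(F)\}\le nH_j+e^\lambda\overline Q(F).$$

Under $\overline Q$, condition on the restriction of $\sigma$ to $A\setminus\{j\}$. Then $\sigma(j)$ is uniform on $d-q+1$ positions and independent of the sample. So the events in (A.2) and (A.3) have $\overline Q$-probability at most $1/(d-q+1)$ and $\rho$. Take $\lambda=\log(d-q+1)$ and $\lambda=L/2$, respectively. ∎

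**Lemma A.6.** Under C4 there is $C_0$ with the following property. Suppose that $\|\beta_k\|_2\le1$ for all $k$, and that every nonzero coefficient has absolute value at least $\alpha_n=C_0\sqrt{(\log p)/n}$. Suppose that (2.1) holds outside a set of covariate values of probability at most $n^{-3}$. Then (3.1) recovers all signs with probability at least $1-2/p$.

*Proof.* The mean of $\widehat m_{jk}$ is within $n^{-3}$ of

$$\pi E\big[Z_j\Psi_k\{\log\Lambda_k(U_J)+\beta_k^\top Z\}\big]=\frac{\pi\beta_{jk}}2\,E\int_{-1}^1\Psi_k'\Big\{\log\Lambda_k(U_J)+\sum_{l\ne j}\beta_{lk}Z_l+t\beta_{jk}\Big\}\,dt.$$

By Chebyshev's inequality, the inner sum lies in $[-2,2]$ with probability at least $3/4$. The function $\Psi_k'$ is bounded below on $[\log\Lambda_k(u)-3,\log\Lambda_k(v)+3]$. So the display equals $c_{jk}\beta_{jk}$, with all $c_{jk}$ at least some $c_0>0$.

By Hoeffding's inequality, with probability at least $1-2/p$, all $p$ statistics are within $2\sqrt{(\log p)/n}$ of their means. The choice $C_0=7/c_0$ suffices. ∎

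**Proof of Theorem 4.1.** (i) By Lemma A.2, C2 and C3, we have $\beta^\top z\in\mathcal R_c$ for all $z\in[-\kappa,\kappa]^d$, where $c=\log a+2Ka_1$.

If the model is not exceptional, these vectors lie in the bounded set $\mathcal R_c\cap(-\mathcal R_c)$. Taking $z_j=\kappa\operatorname{sign}(\beta_{jk})$ bounds $\|\beta_k\|_1$ for each $k$.

In the exceptional case, take $z_j=\kappa\operatorname{sign}(\beta_{j1}+\beta_{j2})$ on $A^\circ$, and $z_j=0$ elsewhere. Then $\beta_k^\top z=\kappa\sum_{j\in A^\circ}|\beta_{jk}|\ge0$ for both $k$, and Lemma A.1(i) applies.

(ii) Let $t=\beta_1^\top z$. By monotonicity, it suffices to prove $\Psi_1(t-1)+\Psi_2(-\gamma t-1)\le1$. We use $\Psi_k(y)\le e^y$ and $(1+r)^{1/r}\le e$. For $t\ge0$,

$$1-\Psi_1(t-1)\ge(1+r_1e^t)^{-1/r_1}\ge e^{-1-t/r_1}\ge e^{-1-\gamma t}\ge\Psi_2(-\gamma t-1).$$

For $t<0$, the same steps give

$$1-\Psi_2(\gamma|t|-1)\ge e^{-1-\gamma|t|/r_2}\ge e^{-1-|t|}\ge\Psi_1(t-1).$$

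This proves compatibility. ∎

**Proof of Theorem 4.2.** Take $B\ge1$ from Theorem 4.1, and rank the rows of $A^\circ$ by decreasing $\ell_1$ norm. The row of rank $i$ has norm at most $B/i$. For an integer $m\ge4B$, apply Lemma A.4 with $W=Z^\sigma$ and each $E_j$ the whole space. Averaging over $\sigma$ gives

$$\sum_{m<\operatorname{rank}(j)\le2m}H_j\le C/m. \tag{A.4}$$

(i) Summing (A.4) over $m,2m,4m,\ldots$ gives $\sum_{\operatorname{rank}(j)>m}H_j\le2C/m$. Count the first $m$ rows as discovered, and apply (A.3) to the rest:

$$\overline E|\widehat A\cap\sigma(A^\circ)|\le m+\frac{4Cn}{mL}+\frac{2q\sqrt\rho}L.$$

Since $L\le\log d\le n$, the choice $m=\lceil4B\sqrt{n/L}\rceil$ proves the bound. If $q,s\le n$, $d\ge n^4$ and $n\ge2$, then $\rho\le2d^{-3/4}$. Hence $L\ge\frac12\log d$ and $q\sqrt\rho\le1$, which gives the last assertion. That assertion is trivial for $n=1$.

(ii) Let $m=\lfloor q_\circ/2\rfloor$. If $m\ge4B$, then (A.4) supplies a row with $H_j\le C/m^2$, and (A.2) applies. Otherwise $q_\circ$ is bounded. Since $\log d\le n$, the stated bound then exceeds one for large enough $C$. ∎

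**Proof of Theorem 4.3.** (i) Choose $t_0\in(0,1]$ with $[-t_0,t_0]^K\subset\mathcal R$. Give every nonzero entry the absolute value $\alpha_n$ of Lemma A.6. If $q\alpha_n\le t_0$, the matrix is compatible and the lemma applies.

(ii) Take $\gamma=r_2$. Give $\beta_1$ exactly $q$ nonzero entries, equal to $\alpha_n\max(1,1/\gamma)$, and put $\beta_2=-\gamma\beta_1$. This matrix is compatible by Theorem 4.1(ii). Both columns have Euclidean norm at most one when $q\le cn/\log p$, so Lemma A.6 applies.

(iii) The set $\sigma(A)$ is uniform on $\binom dq\ge(d/q)^q$ possibilities. It is independent of the covariates and examination times. Given these, a subject has at most $1+(K+1)J$ possible outcomes. The mutual information between $\sigma(A)$ and the data is thus at most $nE\log\{1+(K+1)J\}\le Cn$. Fano's inequality completes the proof. ∎

**Proof of Theorem 4.4.** *Step 1: regularity.* Given the examination times, $p_x(o)$ has one of two forms.

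- For an observed failure, it is a nonnegative combination of integrals of $\Psi_k'(\cdot+x_k)$ over fixed subintervals of $(-\infty,\log\Lambda_k(v)]$.
- Otherwise it equals $1-\sum_k\Psi_k\{\log\Lambda_k(U_J)+x_k\}$, which is at least $\Phi(x)$.

Since $\Phi(0)>0$, the properties of $\Psi_k$ show that the first three derivatives of $\log p_x(o)$ are bounded near $x=0$, uniformly over outcomes with $p_0(o)>0$. Consequently,

$$\mathrm{KL}(p_{x+h},p_x)=\tfrac12h^\top Ih+o(\|h\|_2^2)\qquad\text{as }(x,h)\to0. \tag{A.5}$$

The same two formulas define $\mu(x)=\int\dot\ell\,p_x$ on all of $\mathbb R^K$. The score is bounded, and the derivatives of $\Psi_k$ are bounded and integrable. So $\mu$ has bounded derivatives up to order three, and $D\mu(0)=I$.

At zero, the derivative in direction $h$ of the probability of a recorded failure of cause $k$ is $\pi h_kE\Psi_k'\{\log\Lambda_k(U_J)\}$. If $h^\top Ih=0$, this derivative vanishes for every $k$, so $h=0$. Thus $I$ is positive definite.

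We have $\Gamma>0$ because zero is interior to $\mathcal R$. Every set $\sum_i[-c_i,c_i]\subset\mathcal R$ lies in the bounded set $\mathcal R\cap(-\mathcal R)$. This bounds $\sum_i|c_{ik}|$ for each $k$, so $\Gamma<\infty$.

Below, $X=\beta^\top Z$, $X_{-j}=X-Z_jb_j$ and $V_n=E\|X\|_2^2=\sum_j\|b_j\|_2^2$.

*Step 2: selection in (i).* Choose nonzero $c_i$ with $\sum_i[-c_i,c_i]\subset\mathcal R$ and $\sum_i\|c_i\|_I>(1-\varepsilon/2)\Gamma$. Put $t_n=(1+\varepsilon/2)/\nu_n$. For each $i$, form $\lfloor\|c_i\|_I/t_n\rfloor$ rows equal to $t_nc_i/\|c_i\|_I$.

Since $(1-\varepsilon/2)/(1+\varepsilon/2)>1-\varepsilon$, there are at least $q$ such rows for large $n$. Keep $q$ of them. The resulting matrix is compatible, and $V_n=O(1/\nu_n)$.

For an active row,

$$E\widehat b_j=I^{-1}\,\frac12\,E\int_{-1}^1D\mu(X_{-j}+tb_j)\,b_j\,dt.$$

Expand $D\mu$ at zero. The linear term averages to zero, so

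$$\|E\widehat b_j-b_j\|_2\le CV_n\|b_j\|_2=O(\nu_n^{-2}). \tag{A.6}$$

Hoeffding's inequality and $q=O(\sqrt n)$ give

$$\max_{j\in A}\|\widehat b_j-E\widehat b_j\|_2=O_p\big\{\sqrt{(\log n)/n}\big\}=o_p(1/\nu_n).$$

Hence every active row is selected with probability tending to one.

Put $g=I^{-1/2}\dot\ell$. This function is bounded, and $E\{g(O)g(O)^\top\mid Z\}$ tends in probability to the identity because $X\to0$ in probability. So the largest eigenvalue $\widehat\lambda$ of $n^{-1}\sum_ig(O_i)g(O_i)^\top$ tends to one in probability.

For an inactive row, the signs $Z_{ij}$ are independent of the outcomes. Fix $\zeta>0$, and choose a finite set $\mathcal N$ of unit vectors with $\max_{e\in\mathcal N}e^\top x\ge(1-\zeta)\|x\|_2$ for all $x$. By Hoeffding's inequality given the outcomes, the conditional probability of selecting any inactive row is at most

$$d\,|\mathcal N|\exp\{-(1-\zeta)^2(1+\varepsilon/4)^2(\log d)/\widehat\lambda\}.$$

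For small $\zeta$, this tends to zero in probability.

*Step 3: normality in (i).* We have

$$\sum_{j\in A}u_j^\top I^{1/2}\widehat b_j=\frac1n\sum_ig(O_i)^\top w_i,\qquad w_i=\sum_{j\in A}Z_{ij}u_j.$$

Here $E\|w_i\|_2^2=1$ and $E\|w_i\|_2^4\le3$. The summands therefore have bounded fourth moments. Their second moments tend to one, by the convergence of $E(gg^\top\mid Z)$. Their means are $O(V_n^{1/2})\to0$.

Lyapunov's theorem gives the normal limit about the mean. By (A.6), the bias multiplied by $\sqrt n$ is $O(\sqrt{nq}\,\nu_n^{-2})=O(\sqrt n\,\nu_n^{-3/2})$. This tends to zero when $\log d=o(n^{1/3})$.

*Step 4: the total effect in (ii).* We claim that

$$\limsup_{n\to\infty}\sum_j\|b_j\|_I\le\Gamma. \tag{A.7}$$

Fix $\zeta\in(0,1)$. Partition $\mathbb R^K\setminus\{0\}$ into finitely many cones, each having a vector $e_i$ with $\|e_i\|_I=1$ and $e_i^\top Ib\ge(1-\zeta)\|b\|_I$ throughout the cone. Let $c_i^{(n)}$ be the sum of the rows in cone $i$. Then

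$$\sum_i\|c_i^{(n)}\|_I\ge(1-\zeta)\sum_j\|b_j\|_I,\qquad \sum_i[-c_i^{(n)},c_i^{(n)}]\subset\sum_j[-b_j,b_j].$$

By Theorem 4.1, the $c_i^{(n)}$ are bounded. Pass to a subsequence that realizes the upper limit in (A.7) and along which $c_i^{(n)}\to c_i$. Lemma A.2, the continuity of $\Phi$ and $\max|\beta_{jk}|\to0$ give $\sum_i[-c_i,c_i]\subset\mathcal R$. The upper limit is thus at most $\Gamma/(1-\zeta)$. Letting $\zeta\downarrow0$ proves (A.7).

*Step 5: the lower bound in (ii).* Fix $\zeta>0$. By (A.7), at most $\{1+o(1)\}q/(1+\zeta)$ rows have $\|b_j\|_I>(1+\zeta)\Gamma/q$. The other active rows form a set $\mathcal J$ of size $m\asymp q\to\infty$. Lemma A.4 applies to $\mathcal J$ with a suitable constant $B$.

Theorem 4.1 and $\max|\beta_{jk}|\to0$ give $V_n\to0$. Let $E_j=\{\|X_{-j}\|_2>V_n^{1/4}\}$. The union of these events is contained in $\{\|X\|_2>V_n^{1/4}-V_n^{1/2}\}$. Its probability tends to zero by Chebyshev's inequality.

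Define a reference law for $O$ as follows. Off $E_j$, use $p_{X_{-j}}$. On $E_j$, pass the law $Q_j$ of Lemma A.4 through the observation mechanism. This reference depends only on the active covariates other than $j$. By (A.5), Lemma A.4 and the data processing inequality,

$$\frac1m\sum_{j\in\mathcal J}H_j\le\{1+o(1)\}\frac{(1+\zeta)^2\Gamma^2}{2q^2}+o(m^{-2}).$$

Since $q\ge(1+\varepsilon)\Gamma\nu_n$, some $j$ satisfies

$$nH_j\le\Big\{\frac{(1+\zeta)^2}{(1+\varepsilon)^2}+o(1)\Big\}\log d.$$

Apply (A.2), use $q\le d/2$, and let $\zeta\downarrow0$. ∎

**Proof of Theorem 4.5.** (i) By enlarging $C$, we may assume that $n$ is large. The vector $X=\beta^\top Z$ is symmetric, so it lies in $\mathcal R\cap(-\mathcal R)$ with probability at least $1-2\eta$. By Lemma A.1, there is a constant $R$ with $P(\|X\|_\infty>R)\le2\eta$.

Let $1\le m\le\frac14\log(1/\eta)$ be an integer, so that $(3/32)^m>2\eta$. Fix a column $k$. Let $\chi^2$ be the sum of squares of its entries after the $m$ largest in absolute value are removed.

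Deal all entries of the column cyclically into $m$ groups, in decreasing order of absolute value. Each group has sum of squares at least $\chi^2/m$. The fourth moment of a Rademacher sum is at most three times its squared variance. By the Paley–Zygmund inequality and symmetry, each group therefore contributes at least $\chi/(2\sqrt m)$ to $X_k$ with probability at least $3/32$. The groups are independent, so

$$P(X_k\ge\chi\sqrt m/2)\ge(3/32)^m>2\eta.$$

It follows that $\chi^2\le4R^2/m$.

After at most $Km$ rows are removed, the remaining rows thus satisfy $\sum_j\|b_j\|_2^2\le4KR^2/m$. If $m$ is at least a suitable constant $m_0$, each of them has $\|b_j\|_1\le\min\{1/2,s_0/(2M)\}$.

For a remaining active row, use the reference law $P_{X_{-j}}$ when $X_{-j}\in\mathcal R$, and any fixed law otherwise. When $S(Z)\ge s_0$, we have $\Phi(X_{-j})\ge s_0/2$, and (A.1) bounds the divergence by $C\|b_j\|_2^2$. When $S(Z)<s_0$, replace the true response law by the reference law. Doing this under each labelling changes any sample probability by at most $n\eta$.

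Applying (A.3) with $s=n$ to the modified laws, and summing over rows, gives

$$\overline E|\widehat A\cap\sigma(A)|\le Km+\frac{Cn}{mL}+\frac{2q\sqrt\rho}L+qn\eta.$$

As in the proof of Theorem 4.2, $L\asymp\log d$, and the last two terms are bounded. The choice

$$m=\max\Big[m_0,\ \Big\lfloor\min\Big\{\sqrt{n/\log d},\ \tfrac14\log(1/\eta)\Big\}\Big\rfloor\Big]$$

is admissible for large $n$ and proves (i).

(ii) Choose $t_0\in(0,1]$ with $\Phi\ge s_0$ on $[-t_0,t_0]^K$. Give every nonzero entry the absolute value $\alpha_n$. If $q\alpha_n\le t_0$, then $S\ge s_0$ everywhere. If instead $q\alpha_n^2\le t_0^2/\{2\log(2K/\eta)\}$, Hoeffding's inequality gives $P(\|X\|_\infty>t_0)\le\eta$.

For small enough $c$, the assumption $q\le cq^*$ implies one of these two conditions. In either case $\beta$ is $\eta$-compatible and $\|\beta_k\|_2\le1$ for every $k$. Lemma A.6 completes the proof. ∎
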